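# The price of imbalance when collapsing levels in ANOVA with a fixed penalty

Claude

*Autonomous unpublished manuscript*

SUMMARY. Penalized regression can replace the post-hoc comparisons of an Analysis of Variance by a single fit that collapses levels into groups. This paper asks how closely such a fit can follow the comparisons it replaces. Suppose that every pair of levels whose standardized difference is at most a critical value $q$ must be collapsed. The resolution of a procedure is then the largest standardized difference, in units of $q$, that it may still collapse. For every additive design with estimable differences, the best resolution is determined exactly over all penalties, convex or not, that are fixed before the response is seen. In a balanced design it is $p-1$ for a factor with $p$ levels, and the all-pairs penalty of Bondell and Reich attains it. The main result concerns two factors with $p$ levels each and $r$ or $r+1$ observations per cell. In the worst such design the best resolution is of order $p\exp\{\Theta((p/r)^{2/3})\}$, whereas a two-step procedure attains order $p$. For seminorm penalties and normal errors of known variance, the lower bound follows from Type I error control alone. Adaptive weights and data-driven tuning are not covered.

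KEY WORDS: ANOVA; Fusion penalty; Grouping; Multiple comparisons; Products of projections; Unbalanced design.

## 1. Introduction

Pairwise comparisons control error rates, but they need not divide the levels of a factor into non-overlapping groups. The CAS-ANOVA procedure of Bondell and Reich (2009) produces such groups by penalizing all within-factor differences, with weights intended to allow for unequal replication. Its authors point out that it carries no finite-sample error guarantee. They also suggest that a suitable penalty may in general merge the steps of an analysis into one. Later proposals change the weights (Gertheiss and Tutz, 2010; Chiquet, Gutierrez, and Rigaill, 2017) or use nonconvex penalties (Stokell, Shah, and Tibshirani, 2021; Behdin et al., 2026).

This paper asks what the best penalty for a given design can achieve. The requirement imposed is that levels which the pairwise test does not distinguish must stay together, so that the fit inherits the error rate of the test. Some significant pairs must then be collapsed as well, since equality is transitive. The question is how significant they can be.

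As a motivating example, consider a two-way layout with $p$ levels per factor in which every cell contains either $r$ or $r+1$ observations. An investigator who tests all pairs and then joins the non-significant ones never collapses a difference larger than $\sqrt2(p-1)$ critical values. It will be shown that in some of these designs every fixed penalty collapses differences of order $p\exp\{c(p/r)^{2/3}\}$ critical values. A matching construction shows that the exponent $2/3$ is exact.

Known obstructions to penalized regression usually restrict the penalty: to the $L_1$ norm (Zhao and Yu, 2006), to coordinate-separable functions (Zhang, Wainwright, and Jordan, 2017), or to convex functions (Celentano and Montanari, 2022). The main lower bound here has no such restriction. It uses only the fact that a penalized least squares fit is a subgradient of a convex function (see Gribonval and Nikolova, 2020).

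The closest earlier work concerns products of projections. Successive projections onto finitely many affine hyperplanes stay bounded (Aharoni, Duchet, and Wajnryb, 1984; Meshulam, 1996), and for linear hyperplanes the trajectory has finite length (see Güntürk and Thao, 2019). The use of maximal trajectory length as a norm comes from the theory of paracontracting matrices (Beyn and Elsner, 1997; Vladimirov, Elsner, and Beyn, 2000). Theorem 6 of arXiv:2612.41547 gives sharp length bounds for general hyperplanes and shows that well-conditioned ones can have exponentially long trajectories. It uses the same duality between length and reachable distance as is used below. Those general bounds do not determine the growth for the hyperplanes of a nearly balanced layout. The contributions here are that growth rate and the identification of trajectory length with the best resolution of any penalty.

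The optimal penalty is derived in §2, and the main theorem is stated in §3. Error rates and power are treated in §4, followed by examples in §5. Proofs are collected in Appendix A.

## 2. Collapsing levels with a fixed penalty

### 2.1 *The setting*

Consider the additive model $y=\mu\mathbf 1+X\beta+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I)$, where factor $j$ has $p_j\ge2$ levels. Assume that all within-factor differences are estimable. Effect vectors that differ by a constant within each factor are identified. They form a space $E$ of dimension $d=\sum_j(p_j-1)$, which is given the Euclidean norm
$$\|\beta\|^2=\min_\mu|X\beta-\mu\mathbf 1|^2$$
and the associated inner product $\langle\cdot,\cdot\rangle$. Write $z$ for the least squares estimate. Then $z-\beta$ is $N(0,\sigma^2I)$ in this geometry, and the residual sum of squares at $\beta$ is $\|z-\beta\|^2$ plus a constant.

For a pair $e=(k,l)$ of levels of one factor, let $\sigma s_e$ be the standard error of $z_k-z_l$, and put
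$$t_e(\beta)=(\beta_k-\beta_l)/s_e=\langle u_e,\beta\rangle .$$
The vector $u_e$ has unit length. The projection $P_e\beta=\beta-t_e(\beta)u_e$ refits the model with the two levels pooled.

A *grouping rule* assigns to each $z$ a partition of the levels of each factor. A *penalized rule* groups the levels that are tied in
$$\tilde\beta(z)\in\arg\min_\beta\ \tfrac12\|z-\beta\|^2+\Omega(\beta).\tag{1}$$
Here $\Omega:E\to(-\infty,\infty]$ may depend on the design but not on $z$. The only assumption is that the minimum is finite and attained for every $z$. Any choice among minimizers is allowed.

A grouping rule is *compatible at $q>0$* if it collapses $e$ whenever $|t_e(z)|\le q$. Its *resolution for the pair $e$* is
$$q^{-1}\sup\{|t_e(z)|:\ e\text{ is collapsed at }z\},$$
and its resolution is the maximum of this over pairs.

The *two-step rule* takes as groups the connected components of the graph of non-significant pairs. By the triangle inequality, its resolution within factor $j$ is at most $(p_j-1)\max s_e/\min s_e$.

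### 2.2 *Choosing the penalty*

Starting from $\beta$, pool a pair and refit, then pool any pair and refit again, and so on. Earlier poolings are not retained, and pairs may be repeated. Define the penalty as the greatest total distance that can be travelled:
$$\Omega_*(\beta)=\sup_{N,\,e_1,\dots,e_N}\ \sum_{i=1}^N\big|t_{e_i}(P_{e_{i-1}}\cdots P_{e_1}\beta)\big|.\tag{2}$$
Put
$$B=\{z:\langle z,\beta\rangle\le\Omega_*(\beta)\text{ for all }\beta\},\qquad \kappa_e=\Omega_*(u_e),\qquad \kappa=\max_e\kappa_e .$$

THEOREM 1. *For every design as above and every $q>0$:*

a. *$\Omega_*$ is finite and is a norm.*

b. *The rule with penalty $q\Omega_*$ is compatible at $q$ and has resolution $\kappa_e$ for each pair $e$. Moreover, $t_e(\tilde\beta)>0$ implies $t_e(z)>q$.*

c. *Every penalized rule that is compatible at $q$ returns $\tilde\beta=0$ throughout the interior of $qB$. Its resolution for each pair $e$ is therefore at least $\kappa_e$.*

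Thus one norm is optimal for all pairs at once, and nonconvexity cannot improve on it. In the balanced case this norm is a familiar one.

PROPOSITION 1. *Suppose that all cells have the same size, and let $n_j$ be the number of observations at each level of factor $j$. Then*
$$\Omega_*(\beta)=\sum_j\sqrt{n_j/2}\,\sum_{k<l}|\beta_{jk}-\beta_{jl}|,$$
*and $\kappa_e=p_j-1$ for the pairs of factor $j$. No compatible grouping rule, penalized or not, has a smaller resolution for any pair.*

Within each factor this is the CAS-ANOVA penalty. Across factors it differs from the weights $\sqrt{2n_j}/(p_j+1)$ of Bondell and Reich by omitting the dependence on $p_j$.

## 3. The price of imbalance

In a balanced design, nothing is lost by grouping in one step. The main result measures what is lost near balance.

THEOREM 2. *Consider two factors with $p\ge2$ levels each.*

a. *There is an absolute constant $C$ with the following property. If no cell is empty and the largest cell size is at most $1+\epsilon$ times the smallest, where $0\le\epsilon\le1$, then*
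$$\kappa\le Cp\exp\{C(\epsilon p)^{2/3}\}.$$

b. *For every integer $r\ge1$ there is a design with all cell sizes in $\{r,r+1\}$ for which*
$$\kappa\ge\frac p{13}\exp\{(p/r)^{2/3}/100\}.$$

Taking $\epsilon=1/r$ shows that the bounds agree up to the constants. The two-step rule has resolution at most $\sqrt2(p-1)$ in all of these designs. Fixed penalties keep the order $p$ over all designs with cell sizes in $\{r,r+1\}$ exactly when $p/r$ stays bounded, that is, when the total sample size is at least of order $p^3$. They keep a resolution polynomial in $p$ exactly when $r$ is at least of order $p/(\log p)^{3/2}$.

Part (a) is proved with an explicit nonconvex penalty that depends only on the numbers of observations in the groups. The design for part (b) is described in §5.2.

## 4. Error rates and power

Compatibility is a condition on every data set. For seminorm penalties, which include CAS-ANOVA with any fixed weights, it cannot be avoided by asking only for a small error probability.

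Let $\sigma$ be known, fix $0<\alpha<1/2$, and put $q_\alpha=\sigma\Phi^{-1}(1-\alpha)$. Call $q$ a *simultaneous critical value* if $P\{\max_e|t_e(z-\beta)|\le q\}\ge1-\alpha$.

THEOREM 3.

a. *Let $q$ be a simultaneous critical value. With probability at least $1-\alpha$, the rule with penalty $q\Omega_*$ separates no equal levels, reverses no difference, and separates every pair with $|t_e(\beta)|>q(1+\kappa_e)$.*

b. *Let $\Omega$ be a seminorm. Suppose that, for every $e$ and every $\beta$ with $t_e(\beta)=0$, the rule separates $e$ with probability at most $\alpha$. Then it is compatible at $q_\alpha$.*

c. *Consider either a penalized rule that is compatible at a simultaneous critical value, or a seminorm rule whose familywise error rate is at most $\alpha$ for every $\beta$. For each $e$ there is a $\beta$ with $t_e(\beta)=\alpha q_\alpha\kappa_e/d$ at which the rule removes all factors with probability at least $1-2\alpha$.*

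In the designs of Theorem 2(b), such a rule therefore has power at most $2\alpha$ against some difference of at least
$$\frac{\alpha\,\Phi^{-1}(1-\alpha)}{26}\exp\{(p/r)^{2/3}/100\}$$
standard errors.

## 5. Examples

### 5.1 *Designs in which pairwise weights suffice*

Let $n^{(k)}$ be the number of observations at level $k$. Chiquet et al. (2017) showed that the weights $n^{(k)}n^{(l)}$ prevent splits along the one-way solution path. These weights also give good resolution in two situations.

PROPOSITION 2. *A suitable multiple of $\sum_e n^{(k)}n^{(l)}|\beta_k-\beta_l|$ is compatible at $q$, with resolution at most*

a. *$p\,(\max n^{(k)}/\min n^{(k)})^{3/2}$ in any one-way design with $p$ levels;*

b. *$7p$ in the designs of Theorem 2(a), provided that $\epsilon\le1/(12p)$.*

The growth in Theorem 2(b) is thus caused by non-orthogonality of the two factors. Unequal replication of a single factor does not produce it.

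### 5.2 *A design that attains the lower bound*

Put $K=\lfloor(p/r)^{2/3}/64\rfloor$, suppose that $K\ge1$, and let $m=\lfloor p/K\rfloor$. Label $Km$ of the rows by $(j,k)$, with block $j=1,\dots,K$ and position $k\in\mathbb Z_m$. Label $Km$ of the columns in the same way. A cell whose row and column have positions $k$ and $k'$ receives $r+1$ observations if
$$\cos\{2\pi(k-k')/m\}>0 .$$
Every other cell receives $r$. When $K$ divides $p$, all levels are equally replicated, so the weights of Bondell and Reich are the same as for a balanced design of that total size.

The intuition for the exponent is as follows. Poolings can turn the phase of a sinusoidal contrast within a block, at a loss of order $1/m$ per radian. The imbalance couples this contrast to a column contrast, with correlation $\theta$ of order $r^{-1}(m/p)^{1/2}$. Once $m\theta$ is large, each further block multiplies the length (2) by a constant. This requires $m$ of order $(r^2p)^{1/3}$, which leaves room for order $(p/r)^{2/3}$ blocks.

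## 6. Discussion

The all-pairs penalty is exactly optimal for following pairwise tests in a balanced design. With two factors, one extra observation in some of the cells can make every fixed penalty worse than the two-step rule by a factor that is superpolynomial in the number of levels.

Theorem 2 is a worst-case result, and its constants make the lower bound informative only for very many levels. The behaviour of randomly unbalanced designs is not determined here. No efficient algorithm for $\Omega_*$ in a general design is given. The lower bounds do not apply to the adaptive CAS-ANOVA or to tuning by BIC, since the penalty then depends on $z$. It also remains open whether a penalty that is not a seminorm can avoid the loss when only the familywise error rate is required.

## Appendix A

**Proof of Theorem 1.**

Replacing $\Omega$ by $q^{-2}\Omega(q\,\cdot)$ reduces the problem to $q=1$. Let $\mathcal Z$ be the set of points reached from $0$ by finitely many maps $z\mapsto P_ez\pm u_e$. Its elements are the sums $\sum_i\pm P_{e_1}\cdots P_{e_{i-1}}u_{e_i}$. Hence $\Omega_*(\beta)=\sup_{z\in\mathcal Z}\langle z,\beta\rangle$, and $B$ is the closed convex hull of $\mathcal Z$.

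For a compatible penalized rule, define
$$F(z)=\max_\beta\{\langle z,\beta\rangle-\tfrac12\|\beta\|^2-\Omega(\beta)\}.$$
This function is finite and convex, and $\tilde\beta(z)$ is a subgradient at $z$. If $z'=P_ez\pm u_e$, then $|t_e(z')|=1$, so $\tilde\beta(z')$ is orthogonal to $u_e$ and hence to $z-z'$. The subgradient inequality gives $F(z')\le F(z)$. By induction, convexity and continuity,
$$F\le F(0)\quad\text{on }B.\tag{3}$$

(a) Finiteness is known, but a short proof is included. For a collapsed model $V$, let $P_V$ be the projection onto it. Let $\gamma$ be the least nonzero value of $\|P_Vu_e\|$ over all $V$ and $e$, and put $A=2+4/\gamma^2$. Use the penalty $-A^{h}/2$, where $h$ is the codimension of the model given by the ties of $\beta$.

A minimizer exists and has the form $\tilde\beta=P_Vz$, where $V$ is its own model of ties. Comparison with $\beta=z$ gives $\|z-\tilde\beta\|^2\le A^h$. Suppose that $|t_e(z)|\le1$ and $t_e(\tilde\beta)\ne0$. Also pooling $e$ then raises the sum of squares by
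$$t_e(\tilde\beta)^2/\|P_Vu_e\|^2\le4A^h/\gamma^2<A^{h+1}-A^h,$$
which contradicts optimality. So this rule is compatible. Since $F(z)\ge\|z\|^2/2$ and $F(0)=A^d/2$, (3) shows that $B$ is bounded. Finally, $\Omega_*$ is a supremum of seminorms and dominates every $|t_e|$, so it is a norm.

(b) By (2),
$$\Omega_*(\beta)\ge|t_e(\beta)|+\Omega_*(P_e\beta).\tag{4}$$
The residual $v=z-\tilde\beta$ is a subgradient of $\Omega_*$ at $\tilde\beta$, and so lies in $B$. The subgradient inequality at $P_e\tilde\beta$, combined with (4), gives $t_e(\tilde\beta)t_e(v)\ge|t_e(\tilde\beta)|$. Thus $t_e(\tilde\beta)>0$ implies $t_e(z)=t_e(\tilde\beta)+t_e(v)>1$, and similarly for the other sign. If $e$ is collapsed, then $|t_e(z)|=|t_e(v)|\le\kappa_e$. Part (c) gives the reverse bound on the resolution.

(c) Compatibility forces $\tilde\beta(0)=0$, so $F(z)\ge-\Omega(0)=F(0)$ for all $z$. By (3), $F$ is constant on $B$, and its only subgradient in the interior is $0$. The supremum of $t_e$ over that interior is $\kappa_e$. ∎

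**Proof of Proposition 1.**

Here $P_e$ replaces two effects by their mean and leaves the others unchanged. Let $G=\sum_e|t_e|$, which is the stated penalty. Pooling $e$ removes its own term from $G$. The sum of the two distances to any third level does not increase, and it is unchanged unless that level lies strictly between the two. Hence $G$ falls by at least $|t_e|$, and $\Omega_*\le G$.

Now always pool, among the pairs adjacent in value, one with the largest $|t_e|$. Then $G$ falls by exactly $|t_e|$. The steps are summable, so they tend to zero, and therefore so does $G$. Thus $\Omega_*=G$.

At $u_e$, one term of $G$ equals $1$ and $2(p_j-2)$ terms equal $1/2$, so $\kappa_e=p_j-1$. Lastly, place the $p_j$ estimates in arithmetic progression with step $qs_e$ and with the pair $e$ at the ends. Every compatible rule collapses them all. ∎

**Proof of Theorem 2a.**

Let $r$ be the smallest cell size. Dividing $\|\cdot\|^2$ by $rp$ does not change any resolution. For row effects $a$ and column effects $b$, each centered, one then has
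$$\|(a,b)\|^2=\min_\mu\ p^{-1}\sum_{k,k'}w_{kk'}(a_k+b_{k'}-\mu)^2,\qquad 1\le w_{kk'}\le1+\epsilon .$$
This lies between $|a|^2+|b|^2$ and twice that quantity, so $1\le s_e\le\sqrt2$.

Put $\nu_k=n^{(k)}/(rp)\in[1,2]$ and $\nu(A)=\sum_{k\in A}\nu_k$. Let $\delta_k$ be the indicator of level $k$. For a set $A$ of levels of one factor, $\|\sum_{k\in A}\delta_k\|^2\le\nu(A)$.

For $v=(a,b)$, write $g_k=\langle v,\delta_k\rangle/\nu_k$. For a row $k$, with $\mu$ the minimizer above,
$$g_k=a_k-\mu+(p\nu_k)^{-1}\sum_{k'}(w_{kk'}-1)b_{k'} ,$$
and columns are treated in the same way. By the Cauchy–Schwarz inequality, any two levels of one factor satisfy
$$|(g_k-g_l)-(v_k-v_l)|\le2\rho\|v\|,\qquad\rho=\epsilon/\sqrt p.\tag{5}$$

*The penalty.* Let $L=10^6$ and $s=\min\{p,2\rho^{-2/3}\}$, so that $s\ge2$. For a grouping $\mathcal G$ of the levels of both factors, put
$$c(\mathcal G)=s^3e^{4Lp/s}\prod_{A\in\mathcal G}\{1+\nu(A)/s\}^{-L}.$$
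Then $s^3\le c(\mathcal G)\le s^3e^{4Lp/s}$, and merging two groups strictly increases $c(\mathcal G)$. Take $\Omega(\beta)$ to be $-1/2$ times the value of $c$ at the grouping of $\beta$.

A minimizer $\tilde\beta$ exists and is the projection of $z$ onto the model of its own grouping $\mathcal G$. Write $c=c(\mathcal G)$ and $v=z-\tilde\beta$. Whenever $\beta'$ is constant on the groups of $\mathcal G'$,
$$\|z-\beta'\|^2-\|v\|^2\ge c(\mathcal G')-c.\tag{6}$$
Taking $\beta'=z$ gives $\|v\|^2\le c$. For $\beta'=\tilde\beta+h\delta_k$, the left side of (6) is at most $\nu_k(h^2-2hg_k)$. Take $h=g_k$, and let $\mathcal G'$ split $k$ from its group. Since $c(\mathcal G')/c\ge(1+\nu_k/s)^{-L}\ge1-L\nu_k/s$, it follows that
$$|g_k|\le\gamma:=(cL/s)^{1/2}.$$
Put $\tau=\sqrt2+2\rho\sqrt c$. From $c\ge s^3$ and $\rho\le2^{3/2}s^{-3/2}$, one obtains $\tau\le\gamma/(100s)$.

*Resolution.* If $e=(k,l)$ is collapsed, (5) gives
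$$|t_e(z)|\le|v_k-v_l|\le2\gamma+\tau\le3000\,s\,e^{2Lp/s}.$$
As $s\le p$ and $p/s\le1+(\epsilon p)^{2/3}/2$, this is a bound of the required form. By Theorem 1(c), it remains only to prove compatibility at $1$.

*Compatibility.* Suppose that $|t_e(z)|\le1$ but $\Delta=\tilde\beta_k-\tilde\beta_l>0$. By (5),
$$\Delta+g_k-g_l\le\tau,\qquad\text{so that}\qquad\Delta\le3\gamma.\tag{7}$$
Let $A\ni k$ and $A'\ni l$ be the two groups. Let $x\le x'$ be the numbers $\nu(A)/s$ and $\nu(A')/s$ in increasing order.

If $x\ge1$, move the lighter group to the value of the other. The residual $v$ is orthogonal to the indicator of that group, so the left side of (6) is at most $\Delta^2sx\le9cLx$. The right side is
$$c\Big\{\Big(1+\frac{xx'}{1+x+x'}\Big)^L-1\Big\}\ge c\{(1+x/3)^L-1\}\ge c\binom L2\frac{x^2}9>9cLx,$$
a contradiction.

If $x<1$, let $f(u)=-L\log(1+u/s)$. This function is convex, with $f''\ge L/(9s^2)$ on $[0,s+2]$. Move the single level $k$ from $A$ to $A'$. Then
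$$\log\{c(\mathcal G')/c\}=f(\nu(A)-\nu_k)-f(\nu(A))+f(\nu(A')+\nu_k)-f(\nu(A')).$$
One of these two increments takes place within $[0,s+2]$. Apply (6), the inequality $e^u-1\ge u$ and Taylor's theorem, and divide by $\nu_k\ge1$. This gives
$$\Delta^2+2\Delta g_k\ge c\{f'(\nu(A'))-f'(\nu(A))\}+cL/(18s^2).$$
Moving $l$ from $A'$ to $A$ instead gives
$$\Delta^2-2\Delta g_l\ge c\{f'(\nu(A))-f'(\nu(A'))\}+cL/(18s^2).$$
Adding, $2\Delta(\Delta+g_k-g_l)\ge\gamma^2/(9s)$. By (7), the left side is at most $6\gamma^2/(100s)$, which is again a contradiction. ∎

**Proof of Theorem 2b.**

If $K=0$, the balanced design suffices, by Proposition 1. Otherwise use the design of §5.2, for which $p/2\le Km\le p$.

*Two inequalities.* For a set $S$ of pairs, define the seminorm $\Omega_S$ as in (2), using only pairs in $S$. Let $P_S$ project onto the model in which all those pairs are tied. Then $\Omega_S$ vanishes on that model. For $S\subseteq T$,
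$$\Omega_T(x)\ge\Omega_S(x)+\Omega_T(P_Sx),\qquad \kappa\,\Omega_S(x)\ge\Omega_*(x-P_Sx).\tag{8}$$
To see this, follow any sequence from $S$ by repeated cycles through $S$. The iterates converge to $P_Sx$, because cyclic products of orthogonal projections converge to the projection onto the intersection (Halperin, 1962). Continuing with an arbitrary sequence from $T$ gives the first inequality. The triangle inequality for $\Omega_*$, applied to the sum of the steps, gives the second.

*An invariant subspace.* Let $\omega=e^{2\pi\mathrm i/m}$. For $w=(w_0,\dots,w_K)\in\mathbb C^{K+1}$, let $\beta(w)$ have effect $\operatorname{Re}(w_j\omega^k)$ at row $(j,k)$, effect $\operatorname{Re}(w_0\omega^k)$ at column $(j,k)$, and effect $0$ at unlabelled levels. Call the space of these vectors $U$.

Every labelled level has the same number $n_0\in[rp,2rp]$ of observations. Put
$$\hat h=\frac1{2m}\sum_k|\cos(2\pi k/m)|\in[\tfrac14,\tfrac12],\qquad \eta=\frac{Km\hat h}{n_0}\in\Big[\frac1{16r},\frac12\Big].$$
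The pattern of extra observations is a symmetric circulant with first Fourier coefficient $\hat h$. Direct multiplication therefore gives $\mathbf 1^TX\beta(w)=0$ and $X^TX\beta(w)=n_0\beta(w')$, where
$$w'_j=w_j+\eta w_0\quad(j\ge1),\qquad w'_0=w_0+\frac\eta K\sum_{j\ge1}w_j .$$
It follows that
$$\|\beta(w)\|^2=\frac{n_0m}2\Big\{\sum_{j\ge1}|w_j+\eta w_0|^2+K(1-\eta^2)|w_0|^2\Big\}.$$
In particular, $X^TX$ maps $U$ onto itself. Use the orthonormal complex coordinates
$$x_0=-\{n_0mK(1-\eta^2)/2\}^{1/2}w_0,\qquad x_j=(n_0m/2)^{1/2}(w_j+\eta w_0),$$
with basis $\phi_0,\dots,\phi_K$. Each $w_j$ is then a nonzero real multiple of the coordinate of $x$ along the unit vector $f_j$, where
$$f_0=\phi_0,\qquad f_j=\sqrt{1-\theta^2}\,\phi_j+\theta\phi_0,\qquad\theta=\frac{\eta}{\{K(1-\eta^2)+\eta^2\}^{1/2}} .$$
Here $\eta/\sqrt K\le\theta\le1/2$, so the choice of $K$ gives
$$m\theta\ge\frac p{32rK^{3/2}}\ge16,\qquad m\ge32.\tag{9}$$

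*The available projections.* For $j\ge1$ and an integer $a$, let $S_{j,a}$ consist of the pairs of distinct rows $(j,k)$ and $(j,a-k)$. Let $S_{0,a}$ consist of the corresponding pairs of columns in all blocks. The vector $\beta(w)$ ties all pairs in $S_{j,a}$ if and only if $w_j$ lies on the line $\Lambda_a=e^{-\pi\mathrm ia/m}\mathbb R$. Such vectors form a real hyperplane of $U$.

Let $w^\circ$ have $j$th entry $\mathrm ie^{-\pi\mathrm ia/m}$ and all other entries zero. Then $\beta(w^\circ)$ is supported on the levels concerned and changes sign under $k\mapsto a-k$. The nonzero $v\in U$ with $X^TXv=\beta(w^\circ)$ is therefore orthogonal to the whole model that ties $S_{j,a}$. Consequently $P_{S_{j,a}}$ acts on $U$ as the projection onto that hyperplane. It projects the coordinate along $f_j$ onto $\Lambda_a$ and fixes the orthogonal complement of $\mathbb Cf_j$. Successive lines $\Lambda_a$ are at angle $\pi/m$.

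Let $S_j$ be the union of the $S_{j',a}$ over $0\le j'\le j$ and all $a$. The normals just found span $\mathbb C\phi_0+\dots+\mathbb C\phi_j$, and vectors of $U$ with $x_0=\dots=x_j=0$ tie all of $S_j$. So $P_{S_j}$ acts on $U$ by setting $x_0,\dots,x_j$ to zero. Write $W_j=\Omega_{S_j}$ and
$$M_j=\min_{|\zeta|=1}W_j(\zeta\phi_0),\qquad M'_j=\min_{|\zeta|=1}W_j(\zeta\phi_j).$$
These numbers are finite by Theorem 1, and $M_0>0$.

*Step 1: $M'_j\ge(m\theta/\pi)M_{j-1}$ for $j\ge1$.* Let $x=\zeta\phi_j$ attain $M'_j$. Choose a line $\Lambda_a$ at an angle $\psi\in(0,\pi/m]$ from $\zeta$, with unit normal $\xi$ satisfying $\operatorname{Re}(\zeta\bar\xi)=\sin\psi$. The projection $P_{S_{j,a}}$ sends $x$ to
$$x'=x-t\xi f_j,\qquad t=\sqrt{1-\theta^2}\,\sin\psi\in(0,\pi/m].$$
Only two coordinates of $x'$ can be nonzero, and they satisfy $|x'_0|=t\theta$ and $|x'_j|\ge\operatorname{Re}(x'_j\bar\zeta)=1-t^2$. Two applications of (8) give
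$$M'_j\ge W_j(x')\ge W_{j-1}(x')+W_j(P_{S_{j-1}}x')\ge t\theta M_{j-1}+(1-t^2)M'_j .$$
Hence $M'_j\ge\theta M_{j-1}/t$.

*Step 2: $M_j\ge0.6M'_j$ for $j\ge1$.* Let $Q$ be either of the orthogonal projections $Q_0$ and $Q_j$ onto $\mathbb Cf_0$ and $\mathbb Cf_j$. At any $x\in U$, the directions in which the convex function $W_j$ has a nonpositive one-sided derivative form a convex cone. By (8), the cone contains the displacement of $x$ under each available projection.

If $Qx\ne0$, project onto the next line on either side, at angles $\psi_\pm\in(0,\pi/m]$. Since
$$e^{\pm\mathrm i\psi}\cos\psi-1=\sin\psi\cos\psi\,(\pm\mathrm i-\tan\psi),$$
the cone contains both $(\pm\mathrm i-\tan\psi_\pm)Qx$. Adding them shows that it contains $-Qx$. It therefore contains $(\mathrm i-\gamma)Qx$, where $\gamma=\tan(\pi/m)\le3.2/m$.

It follows that $W_j$ does not increase along solutions of
$$\dot x=(\mathrm i-\gamma)(Q_0+Q_j)x .$$
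The operator $Q_0+Q_j$ has eigenvectors $f_0\pm f_j$ with eigenvalues $1\pm\theta$. The solution starting from $\zeta\phi_0$ stays in $\mathbb C\phi_0+\mathbb C\phi_j$, and
$$x_j(u)=\zeta\sqrt{1-\theta^2}\;e^{(\mathrm i-\gamma)u}\sinh\{(\mathrm i-\gamma)\theta u\}.$$
At $u=\pi/(2\theta)$, the last factor has modulus $\cosh(\gamma\pi/2)\ge1$. By (9), $|x_j(u)|\ge(\sqrt3/2)e^{-\pi/10}>0.6$. Applying $P_{S_{j-1}}$ and (8) gives $W_j(\zeta\phi_0)\ge0.6M'_j$.

Together with (9), Steps 1 and 2 give $M_j\ge3M_{j-1}$. Hence $M_K\ge3^KM_0$.

*Step 3: the bound on $\kappa$.* Let $x=\zeta\phi_0$ attain $M_0$. Apply $P_{S_{0,a}}$, for a line $\Lambda_a$ at an angle $\psi\in(0,\pi/m]$ from $\zeta$. The image and the displacement are multiples of $\phi_0$, with moduli $\cos\psi$ and $\sin\psi$. Since $\Omega_*\ge W_K$, the two parts of (8) give
$$M_0\ge\kappa^{-1}M_K\sin\psi+M_0\cos\psi .$$
Using $\cot(\psi/2)\ge1/\psi$ and $(3/2)^K\ge K$,
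$$\kappa\ge\frac m\pi\,3^K\ge\frac p{2\pi}\,2^K\ge\frac p{4\pi}\,2^{(p/r)^{2/3}/64},$$
which implies the stated bound. ∎

**Proof of Theorem 3.**

Write $\xi=z-\beta$. Part (a) follows from Theorem 1(b) on the event $\max_e|t_e(\xi)|\le q$.

(b) Let $D=\partial\Omega(0)$, a compact convex set. Then $\tilde\beta(z)=z-\Pi z$, where $\Pi$ is the projection onto $D$. Fix $e$ and let $H=\{t_e=0\}$. At almost every $x\in H$, the restriction of $\Omega$ to $H$ is differentiable. At such an $x$, the face $\partial\Omega(x)$ of $D$ is a segment $g_0+[a,b]u_e$ with $g_0\in H$.

The point $\Pi(Tx+\xi)$ maximizes $T\langle g,x\rangle-\|g-\xi\|^2/2$ over $g\in D$. As $T\to\infty$, it converges to the point of the segment nearest to $\xi$. So if $t_e(\xi)\notin[a,b]$, the rule separates $e$ at $Tx+\xi$ for all large $T$. By Fatou's lemma, $P\{t_e(\xi)\notin[a,b]\}\le\alpha$. Hence $a\le-q_\alpha$ and $b\ge q_\alpha$.

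This gives $\Omega(x+tu_e)\ge\Omega(x)+q_\alpha|t|$ for all real $t$, and by continuity it holds for every $x\in H$. Thus $\Omega/q_\alpha$ satisfies (4). Compatibility follows as in the proof of Theorem 1(b).

(c) In both cases there is a closed convex set $D\supseteq q_\alpha B$, with $P(\xi\in D)\ge1-\alpha$, on whose interior the rule returns $0$.

- In the first case take $D=qB$, where $q\ge q_\alpha$. This set contains $\{\max_e|t_e|\le q\}$, because the rule with penalty $q\Omega_*$ returns $0$ there, and it returns $0$ only on $qB$.
- In the second case take $D=\partial\Omega(0)$. Part (b) and Theorem 1(c) give the inclusion, and the error rate at $\beta=0$ gives the probability.

Let $\delta=\alpha/d$ and $\beta=\delta q_\alpha z_0$, where $z_0\in B$ and $t_e(z_0)=\kappa_e$. If $\xi\in(1-\delta)\operatorname{int}D$, then $\beta+\xi\in\operatorname{int}D$. The normal density increases toward the origin, so a change of variables shows that this event has probability at least $(1-\delta)^d(1-\alpha)\ge1-2\alpha$. ∎

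**Proof of Proposition 2.**

It suffices to obtain compatibility at some threshold, since rescaling the penalty rescales the threshold. Use the penalty $\lambda\sum_e\nu_k\nu_l|\beta_k-\beta_l|$, with $\nu_k=n^{(k)}$ in part (a) and the normalization of the proof of Theorem 2a in part (b). The optimality conditions for $v=z-\tilde\beta$ are
$$g_k=\langle v,\delta_k\rangle/\nu_k=\lambda\sum_l\nu_l\chi_{kl},$$
with the sum over the same factor. Here $\chi_{kl}=-\chi_{lk}\in[-1,1]$ equals the sign of $\tilde\beta_k-\tilde\beta_l$ when that difference is nonzero. Thus $|g_k|\le\lambda p\max\nu$. Comparing terms shows that $\tilde\beta_k>\tilde\beta_l$ implies $g_k-g_l\ge2\lambda\min\nu$.

(a) In a one-way design, $v_k-v_l=g_k-g_l$. Separated pairs have $|t_e(z)|>\sqrt2\lambda(\min\nu)^{3/2}$, and collapsed pairs have $|t_e(z)|\le\sqrt2\lambda p(\max\nu)^{3/2}$.

(b) Centering $v$ within factors gives $\|v\|^2=\sum_kv_k\nu_kg_k\le4\lambda p\sqrt{2p}\,\|v\|$. The error in (5) is therefore at most $8\sqrt2\,\epsilon p\lambda\le\lambda$. Take $\lambda=\sqrt2$. Separated pairs then have $|z_k-z_l|>\sqrt2$, and so $|t_e(z)|>1$. Collapsed pairs have $|t_e(z)|\le\sqrt2(4p+1)\le7p$. ∎

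## Appendix B

**The optimal penalty for three levels.**

In a one-way design with three levels, the sets $\{t_e=0\}$ are three lines in a plane. Let $\theta_{ef}\in(0,\pi/2]$ be their angles, and let $h_e$ be the value of $\Omega_*$ at a unit vector on line $e$. Conditioning on the first step in (2) gives
$$\Omega_*(\beta)=\max_e\{|t_e(\beta)|+h_e\|P_e\beta\|\},\qquad h_e=\max_{f\ne e}(\sin\theta_{ef}+h_f\cos\theta_{ef}).$$
If $\theta$ is the smallest angle, the second equation bounds every $h_e$ by $\cot(\theta/2)$. Alternating between the two closest lines attains this value for both of them, and the same equation then gives the third.

For sample sizes $(1,N,N)$, one has $\cos\theta=N/(N+1)$ and $\kappa_{(2,3)}=1/\sin(\theta/2)=\sqrt{2N+2}$. This value is already forced by transitivity through the rare level, so here the penalty loses nothing for that pair.

## References

Aharoni, R., Duchet, P., and Wajnryb, B. (1984), Successive projections on hyperplanes, *Journal of Mathematical Analysis and Applications*, **103**, 134-138.

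arXiv:2612.41547, What does straight-through SGD converge to? Rounded activations and quantized weights, preprint.

Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026), Modeling with categorical features via exact fusion and sparsity regularisation, arXiv:2603.25854.

Beyn, W.-J. and Elsner, L. (1997), Infinite products and paracontracting matrices, *Electronic Journal of Linear Algebra*, **2**, 1-8.

Bondell, H. D. and Reich, B. J. (2009), Simultaneous factor selection and collapsing levels in ANOVA, *Biometrics*, **65**, 169-177.

Celentano, M. and Montanari, A. (2022), Fundamental barriers to high-dimensional regression with convex penalties, *Annals of Statistics*, **50**, 170-196.

Chiquet, J., Gutierrez, P., and Rigaill, G. (2017), Fast tree inference with weighted fusion penalties, *Journal of Computational and Graphical Statistics*, **26**, 205-216.

Gertheiss, J. and Tutz, G. (2010), Sparse modeling of categorial explanatory variables, *Annals of Applied Statistics*, **4**, 2150-2180.

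Gribonval, R. and Nikolova, M. (2020), A characterization of proximity operators, *Journal of Mathematical Imaging and Vision*, **62**, 773-789.

Güntürk, C. S. and Thao, N. T. (2019), Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.

Halperin, I. (1962), The product of projection operators, *Acta Scientiarum Mathematicarum (Szeged)*, **23**, 96-99.

Meshulam, R. (1996), On products of projections, *Discrete Mathematics*, **154**, 307-310.

Stokell, B. G., Shah, R. D., and Tibshirani, R. J. (2021), Modelling high-dimensional categorical data using nonconvex fusion penalties, *Journal of the Royal Statistical Society* B, **83**, 579-611.

Vladimirov, A., Elsner, L., and Beyn, W.-J. (2000), Stability and paracontractivity of discrete linear inclusions, *Linear Algebra and its Applications*, **312**, 125-134.

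Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electronic Journal of Statistics*, **11**, 752-799.

Zhao, P. and Yu, B. (2006), On model selection consistency of Lasso, *Journal of Machine Learning Research*, **7**, 2541-2563.
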